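# Optimal Length of Grid Codes for Regional Pole Placement on Resistive Networks with Application to DC Microgrids

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many bits a grid code needs to certify regional pole placement with a prescribed loss. We consider static resistive networks and target regions given by decay-rate, damping, and frequency limits. The devices are scalar, have relative degree one and positive high-frequency gain, and have their poles and zeros in a fixed, sufficiently large disc. A fleet of devices is compatible if every network built from its members has all poles in the target region. A grid code is an arbitrary pass/fail test common to all devices. For each compatible fleet, the operator must have a code that admits the fleet and guarantees the region enlarged by $\varepsilon$. As $\varepsilon\to0$, the optimal length is zero for first-order devices, $\Theta(\varepsilon^{-1/2})$ bits for second-order devices, and $\Theta(\varepsilon^{-1})$ bits for every fixed higher order. The lower bounds hold even if the code has to be valid on only one given network. For order two, they already hold for buck converters with identical capacitors and nearly identical droop and PI gains. Consequently, no semialgebraic test with a fixed number of real parameters is lossless for these converters.

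**Keywords:** Regional pole placement, decentralized certification, grid code, lower bound, multiplier, DC microgrid.

## 1 Introduction

Requirements on the settling time and damping of a linear system are commonly expressed by a region that must contain all closed-loop poles [1]. In a network with proprietary subsystem models, this has to be certified by local tests. Sun et al. [2] obtained such a certificate from positive functions. For DC microgrids (DCMGs), it becomes a *grid code*: the operator announces one index per sub-region, and each owner tests its own device against it. The code is short but conservative. In the case study of [2], it admits 5.7% and 11.7% of the feasible gains of the two converter types. Integral quadratic constraints (IQCs) are proposed there as a direction for further work.

For ordinary stability, richer codes are available. They build on convex-hull and phase criteria [3,4] and on frequency-dependent multipliers [5,6]. Recent methods optimize rational multipliers of fixed order [7] or piecewise-polynomial ones [8]. In the experiments of [8], the richer multipliers certify larger sets of gains. This raises the question of how fast the conservatism can decrease as the code grows, and whether some finite format removes it.

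Existing limitation results address other questions. Pates and Mallada [5, Th. 3] show that the device class of a given multiplier cannot be relaxed, but not how many classes are needed. Converse theorems give the existence of multipliers [9]. Counterexamples for interval polynomials of order at least ten exclude a common strictly positive real numerator of the same degree [10]. Closest in purpose, Peng and Liu [11] define the method-independent conservatism caused by a given report about the system, and they optimize it over a prescribed finite menu of reports. To our knowledge, no growth rate has been established for the length of a grid code when every possible local test is allowed.

This paper determines that rate for scalar devices of relative degree one, with positive high-frequency gain and bounded poles and zeros, on resistive networks. The *loss* $\varepsilon$ is the distance by which the edges of the certified region lie beyond those of the region that a fleet actually achieves. Th. 1 gives the following worst-case rates.

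| Device order | Bits needed for loss $\varepsilon$ | Smallest loss with $b$ bits |
|---|---|---|
| $1$ | $0$ | $0$ |
| $2$ | $\Theta(\varepsilon^{-1/2})$ | $\Theta(b^{-2})$ |
| fixed $n\ge3$ | $\Theta(\varepsilon^{-1})$ | $\Theta(b^{-1})$ |

The first row is already achieved by [2]. The other two rows are our contribution, and the second covers the converter models of [2]. The lower bounds also show that no IQC family of fixed order gives a lossless code, and that the degree of a rational multiplier must grow at least at the tabulated rates (Cor. 1).

The lower bounds use the fooling-set method of communication complexity [12]. The upper bounds adapt the stepwise coding of functions by Kolmogorov and Tikhomirov [13]. The new ingredients are the conflicting device families, a coding precision that follows the local phase margin, and a curvature bound for second-order devices that stays valid when their poles approach the boundary.

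*Notation.* $\operatorname{Arg}$ is the principal argument, and $[p,p']$ is a line segment. The closed left half-plane is abbreviated cLHP. The symbols $c$ and $C$ denote positive constants that may change from line to line. Like the constants in $O(\cdot)$, they may depend on the region, the order bound $n$, and the radius $R$ introduced below. In lower bounds they may also depend on the network and the fixed data of the construction. They never depend on $\varepsilon$, which is taken sufficiently small.

## 2 Problem Formulation

A *device* is a real-rational function
$$G(s)=\kappa\,\frac{\prod_{l=1}^{d-1}(s-z_l)}{\prod_{l=1}^{d}(s-p_l)},\qquad \kappa>0,\tag{1}$$
without pole-zero cancellation. Let $\mathcal G_n$ be the set of devices of order $d\le n$ whose poles and zeros lie in $|s|\le R$.

A *network* $Y$ is the Laplacian of a connected graph with $N\ge2$ nodes and positive line conductances. With the device $G_k$ at node $k$, the closed-loop poles are the roots of
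$$\det\big(I+\operatorname{diag}\{G_1(s),\dots,G_N(s)\}\,Y\big)\prod_{k=1}^N d_k(s),\tag{2}$$
where $d_k$ is the denominator of $G_k$. The system is $\mathcal D$-stable if all these roots lie in $\mathcal D$.

Given angles $\theta_i\in[0,\pi/2]$ and offsets $\sigma_i\in\mathbb R$, define
$$\mathcal D^\varepsilon=\{s:\ \operatorname{Re}s\,\cos\theta_i+|\operatorname{Im}s|\sin\theta_i\le\sigma_i+\varepsilon,\ \ i=1,\dots,m\}.\tag{3}$$
The target region is $\mathcal D=\mathcal D^0$. We assume that it has nonempty interior and lies in the cLHP. This covers the shifted half-planes and sectors of [2], and their intersections with each other and with horizontal strips.

The region is convex, symmetric about the real axis, and mapped into itself by shifts to the left. Hence $\mathcal D\cap\mathbb R=(-\infty,a]$ for some $a\le0$, every real point left of $a$ is interior, and $\Omega=\mathbb C\setminus\mathcal D$ is connected.

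**Definition 1.** *(Fleets and codes)* A fleet $\mathcal F\subset\mathcal G_n$ is *$\mathcal D$-compatible* if every placement of its members on every network, with repetitions allowed, is $\mathcal D$-stable. A *code* is a set $\mathcal K\subset\mathcal G_n$, namely the devices that pass a local test. It is *$\varepsilon$-sound on $Y$* if every placement of its members on $Y$ is $\mathcal D^\varepsilon$-stable. It is *$\varepsilon$-sound* if this holds for every network.

A message of $b$ bits selects one code from a list of at most $2^b$ codes agreed in advance.

**Problem 1.** *(Shortest grid code)* Find the least $b$, denoted $b_n(\varepsilon)$, for which there is a list of at most $2^b$ $\varepsilon$-sound codes such that every $\mathcal D$-compatible fleet in $\mathcal G_n$ is contained in one of them.

We write $b_n(\varepsilon;Y)$ if the codes need only be $\varepsilon$-sound on a given $Y$. Clearly, $b_n(\varepsilon;Y)\le b_n(\varepsilon)$.

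**Remark 1.** *(Scope of the model)* The local test may have any form and any computational cost. The operator may even know the fleet when it selects the code. The essential restriction is that all devices face the same test, as in [2, Th. 2]. Node-dependent tests give no advantage if every member of the fleet must be admitted at every node, since they can be replaced by their intersection. Schemes that tailor a requirement to one particular device at one particular node are outside the model.

## 3 Optimal Length of Grid Codes

### 3.1 Phase Representation of Compatible Fleets

If $p\in\mathcal D$ and $s\in\Omega$, then $s-p\notin(-\infty,0]$. Thus, for a device with all poles and zeros in $\mathcal D$,
$$\psi_G(s)=\sum_l\operatorname{Arg}(s-p_l)-\sum_l\operatorname{Arg}(s-z_l)$$
is a harmonic branch of $\arg(1/G)$ on $\Omega$. It is odd under conjugation and vanishes on $(a,\infty)$. For $p,p'\in\mathcal D$, integration along $[p,p']$ gives
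$$|\operatorname{Arg}(s-p)-\operatorname{Arg}(s-p')|\le\frac{|p-p'|}{\operatorname{dist}(s,[p,p'])}.\tag{4}$$

The next lemma is a regional version of familiar criteria [3,4,5]. We include its proof for completeness.

**Lemma 1.** A fleet $\mathcal F$ is $\mathcal D$-compatible if and only if all poles and zeros of its members lie in $\mathcal D$ and
$$|\psi_G|<\pi,\qquad|\psi_G-\psi_{G'}|<\pi\qquad\text{on }\Omega\text{ for all }G,G'\in\mathcal F.\tag{5}$$
The same holds with $\mathcal D^\varepsilon$ in place of $\mathcal D$.

*Proof:* Suppose that the conditions hold, and let $s\in\Omega$. The numbers $0,\psi_{G_1}(s),\dots,\psi_{G_N}(s)$ lie in an interval shorter than $\pi$. For a suitable $\phi$, the matrix $e^{j\phi}(\operatorname{diag}\{1/G_k(s)\}+Y)$ therefore has a positive definite Hermitian part. Hence $s$ is not a root of (2).

Conversely, let $\mathcal F$ be compatible. Two copies of $G$ joined by the conductance $\lambda/2$ have as poles those of $G$ and the roots of $1+\lambda G$. Thus the poles of $G$ lie in $\mathcal D$, and so do its zeros, by letting $\lambda\to\infty$. Moreover, $G$ takes no negative value on $\Omega$. As $\Omega$ is connected, $|\psi_G|<\pi$.

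If the second inequality in (5) fails, then $G'/G$ is negative somewhere in $\Omega$. It is nonconstant, because its limit at infinity is positive. By the open mapping theorem, it takes a negative rational value $-l/k$ in $\Omega$, so that $lG+kG'$ vanishes there. By the same theorem, $lG(s)+kG'(s)=-1/\lambda$ for some $s\in\Omega$ and $\lambda>0$.

Place $k$ copies of $G$ and $l$ copies of $G'$ on the two sides of a complete bipartite graph with conductances $\lambda$. The vector equal to $lG(s)$ on the first side and $-kG'(s)$ on the second is annihilated by $\operatorname{diag}\{1/G_i(s)\}+Y$. This contradicts compatibility. The proof for $\mathcal D^\varepsilon$ is identical. $\square$

We call $G$ *admissible* if $\{G\}$ is $\mathcal D$-compatible. This means that its root locus lies in $\mathcal D$, which its owner can check without any message.

### 3.2 Conflicting Devices

A *conflict system of size $M$* for $(Y,\varepsilon)$ consists of devices $G_k^0,G_k^1$, $k=1,\dots,M$, with two properties:

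* **(F1)** For every $x\in\{0,1\}^M$, the fleet $\mathcal F_x=\{G_1^{x_1},\dots,G_M^{x_M}\}$ is $\mathcal D$-compatible.
* **(F2)** For every $k$, placing $G_k^1$ at one node of $Y$ and $G_k^0$ at all others gives a pole outside $\mathcal D^\varepsilon$.

Both constructions below use the same geometry. Let $\theta=\max_i\theta_i$. The region has an unbounded edge in the upper half-plane with outward normal $e^{j\theta}$. Fix a real $z_0<a$ and a point $p_0$ in the relative interior of this edge such that
$$\operatorname{Arg}(p_0-z_0)>\theta,\qquad|p_0|>2|z_0|.\tag{6}$$
Every $p_0$ far enough along the edge qualifies. Put
$$\nu=e^{-j\theta}(s-p_0),\qquad p(t)=p_0+je^{j\theta}t.$$
Fix a closed disc $B$ about $p_0$ in the open upper half-plane, within which $\mathcal D$ is given by $\operatorname{Re}\nu\le0$. Points with $\operatorname{Re}\nu>\varepsilon$ lie outside $\mathcal D^\varepsilon$. By symmetry, (5) needs to be checked only for $\operatorname{Im}s\ge0$.

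By the matrix-tree theorem, all principal minors of $Y$ of order $N-1$ equal the same $\tau>0$. Hence, for small $y\in\mathbb C^N$,
$$\det(Y+\operatorname{diag}\{y\})=\tau\sum_ky_k+O(|y|^2).\tag{7}$$

For second-order devices, let $\kappa(t,u)>0$ be any continuous function, and define
$$G_{t,u}(s)=\kappa(t,u)\,\frac{s-z_0-u}{(s-p(t))(s-\overline{p(t)})},\qquad|t|,|u|\le\eta.\tag{8}$$

**Proposition 1.** For every network $Y$ and every sufficiently small fixed $\eta>0$, the family (8) contains a conflict system of size at least $c\,\varepsilon^{-1/2}$.

*Proof:* We use a slope $K\ge1$ and require $K\eta\le1$. The constants in steps (i)–(iii) are independent of $K$ and of small $\eta$. We may thus fix $K$ large and then take $\eta$ small.

(i) *Every device is admissible.* Write $p=p(t)$ and $z=z_0+u$. In the variable $s-z$, the roots of $(s-p)(s-\bar p)+\lambda(s-z)$ have product $|p-z|^2$ and sum $2\operatorname{Re}(p-z)-\lambda$. For $\lambda\ge0$, the roots are therefore either real and left of $z$, or of the form $z+|p-z|e^{\pm j\varphi}$ with $\operatorname{Arg}(p-z)\le\varphi<\pi$. By (6), each $\cos(\varphi-\theta_i)$ decreases on this range. Since $p\in\mathcal D$, all roots lie in $\mathcal D$.

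(ii) *If $t<t'$ and $u-u'\ge\frac K2(t'-t)$, then $G_{t,u}$ and $G_{t',u'}$ satisfy (5).* Outside $B$, their phase difference is $O(\eta)$ by (4). On $B\cap\Omega$, it equals
$$\int_t^{t'}\frac{\operatorname{Re}\nu}{|\nu-j\xi|^2}\,d\xi\;+\;O(t'-t)\;-\;\int_{u'}^{u}\frac{\operatorname{Im}s}{|s-z_0-\xi|^2}\,d\xi .$$
The three terms come from the upper poles, the lower poles, and the zeros. The first lies in $(0,\pi)$. The last integral lies between $c(u-u')$ and $C(u-u')$, so it dominates the middle term for large $K$. The sum thus lies in $(-C\eta,\pi)$.

(iii) *The devices $G^0=G_{t,u}$ and $G^1=G_{t+\delta,u+K\delta}$, with $\delta>0$ and placed as in (F2), produce a pole with $\operatorname{Re}\nu\ge\delta^2$.* Put $\nu=jt+\delta w$ with $|w|\le2$. Then
$$1/G^0=\delta\,w\,h^0,\qquad1/G^1=\delta\,(w-j)\,h^1,$$
where $h^0,h^1$ are analytic in $w$ and have moduli in $[c,C]$. Since $K\eta\le1$,
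$$\frac{h^1}{h^0}=\Lambda+O(\delta),\qquad\Lambda=\frac{\kappa(t,u)}{\kappa(t+\delta,u+K\delta)}\Big(1+\frac{K\delta}{p_0-z_0}\Big).$$
For small $\eta$, we have $|\Lambda-1|\le1/4$. Since $\operatorname{Im}p_0>0$, we also have $\operatorname{Im}\Lambda\le-cK\delta$. By (7), the characteristic determinant divided by $\tau\delta h^0$ is
$$(N-1)w+\Lambda(w-j)+O(\delta).$$
Its affine part has a slope of modulus at least one and the root $w_0=j\Lambda/(N-1+\Lambda)$. This root satisfies $|w_0|\le1$ and
$$\operatorname{Re}w_0=-\frac{(N-1)\operatorname{Im}\Lambda}{|N-1+\Lambda|^2}\ge cK\delta .$$
Rouché's theorem gives a true root within $C\delta$ of $w_0$. For large $K$, it has $\operatorname{Re}w\ge\delta$, as claimed.

(iv) *Construction.* Let $\delta=\sqrt{2\varepsilon}$ and $M=\lfloor\eta/(3K\delta)\rfloor$, and set
$$G_k^0=G_{(3k-1)\delta,\,-3kK\delta},\qquad G_k^1=G_{3k\delta,\,-(3k-1)K\delta}.$$
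Step (iii) gives (F2). For devices with indices $k$ and $k+l$, $l\ge1$, we have $0<t'-t\le(3l+1)\delta$ and $u-u'\ge(3l-1)K\delta$. Hence (ii) applies, and (i) and Lem. 1 give (F1). $\square$

*Interpretation of the construction.* For two devices $(s+a_i)/(s^2+b_i)$, the numerator of their sum is a cubic with Hurwitz determinant $(a_1-a_2)(b_1-b_2)$. On a strong line, the device with the faster resonance must thus have the faster zero. The fleets $\mathcal F_x$ respect such an order, while each pair $G_k^0,G_k^1$ reverses it on a scale $\delta$. The resulting violation has size $\delta^2$, which explains the exponent $1/2$. A third state permits a violation of size $\delta$.

**Proposition 2.** For every network $Y$, there is a conflict system of size at least $c\,\varepsilon^{-1}$ consisting of third-order devices. Their poles and zeros lie in a disc that depends only on $\mathcal D$.

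*Proof:* Fix a real $r<a$ such that $0<\operatorname{Arg}(s-r)\le\pi/8$ on $B$. Let $\delta=2\varepsilon$ and $t_k=50k\delta$, for all $k\ge1$ such that $t_k$ is at most half the radius of $B$. Define
$$\alpha_k^\pm=p(t_k)+e^{j\theta}\delta(-1\pm2j)\in\mathcal D,\qquad E_k(s)=\frac{(s-\alpha_k^-)(s-\overline{\alpha_k^-})}{(s-\alpha_k^+)(s-\overline{\alpha_k^+})},$$
$$G_k^0=\frac{\kappa\,(N-1)}{(s-r)E_k},\qquad G_k^1=\frac{\kappa\,E_k}{s-r},$$
with a large constant $\kappa$. Their phases $\psi$ are $\operatorname{Arg}(s-r)\pm\varphi_k$, where $\varphi_k$ is the phase of $E_k$.

From any point of $B\cap\Omega$, the segment $[\alpha_k^-,\alpha_k^+]$ subtends an angle of at most $2\arctan2<3\pi/4$. Its mirror image subtends $O(\delta)$. Together with (4), this gives, for $s\in\Omega$ with $\operatorname{Im}s\ge0$,
$$|\varphi_k|\le\frac{3\pi}4,\qquad\text{and}\qquad|\varphi_k|\le\frac{16\,\delta}{|s-p(t_k)|}\quad\text{if }|s-p(t_k)|\ge6\delta .$$
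For $k\ne l$, one of $p(t_k),p(t_l)$ is at least $25\delta$ away from $s$. Hence $|\varphi_k|+|\varphi_l|\le3\pi/4+16/25<\pi$.

Each device has $|\psi|\le7\pi/8$ on $B\cap\Omega$. Outside $B$, we have $|\varphi_k|\le C\delta/|s-r|$. There, $\pi-\operatorname{Arg}(s-r)\ge c/|s-r|$, because $\Omega$ has positive distance from $(-\infty,r]$. Thus $|\psi|<\pi$ throughout, and Lem. 1 gives (F1).

For (F2), put $\nu=jt_k+\delta w$ with $|w-1|\le1/2$. Then $E_k=\frac{w+1+2j}{w+1-2j}+O(\delta)$. By (7), the characteristic determinant divided by $\tau(s-r)/\kappa$ is
$$E_k+\frac1{E_k}+O(1/\kappa)=2\,\frac{(w+1)^2-4}{(w+1)^2+4}+O(\delta+1/\kappa).$$
Rouché's theorem gives a root with $|w-1|<1/2$, at which $\operatorname{Re}\nu>\delta/2=\varepsilon$. $\square$

### 3.3 Short Phase Masks

By Lem. 1, a code can be built from a *mask* $\mu$ and the test $\psi_G-\pi\le\mu\le\psi_G$. The room available for the mask can be as narrow as $O(\varepsilon)$. Sending each sample to this precision would cost an extra logarithmic factor. The following lemma avoids that factor.

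Let $W_1,\dots,W_T$ be nonempty sets with union $W$. Write $V_k=W_k\cup W_{k+1}$, $V_T=W_T$, and $\|f\|_k=\sup_{W_k}|f|$. Let $X$ be a set of real functions on $W$, and let $J_k:X\to\mathbb R^q$. Assume that, for some $A\ge1$ and all $f,\tilde f\in X$,
$$A^{-1}\|f-\tilde f\|_k\le|J_kf-J_k\tilde f|\le A\|f-\tilde f\|_k,\qquad\|f-\tilde f\|_{k+1}\le A\|f-\tilde f\|_k.\tag{9}$$
Given $Q\ge2$, a *corridor* is a pair $(\mathcal U,\mathcal L)$ of nonempty sets of real functions on $W$ such that, for all $u\in\mathcal U$, $\ell\in\mathcal L$, and $k$:

* a) $|u|\le Q$, $|\ell|\le Q$, and $\ell-u\ge1/Q$.
* b) $\sup_{V_k}(\ell-u)\le1.1\inf_{V_k}(\ell-u)$.
* c) Some $f\in X$ satisfies $|f-(u+\ell)/2|\le(\ell-u)/6$ on $V_k$.

**Lemma 2.** There is a list of at most $2^{C(T+\log Q)}$ functions, with $C$ depending only on $q$ and $A$, such that every corridor has a listed $\mu$ with $u\le\mu\le\ell$ for all $u\in\mathcal U$ and $\ell\in\mathcal L$.

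*Proof:* Let $g_k$ be the infimum of $\ell-u$ over $V_k$ and over all pairs. Then $1/Q\le g_k\le2Q$, and by b), consecutive $g_k$ differ by a factor of at most $1.1$. Also by b), some pair satisfies $\ell_k-u_k\le1.2g_k$ on $V_k$. For every $\ell\in\mathcal L$,
$$\ell-\frac{u_k+\ell_k}2=(\ell-u_k)-\frac{\ell_k-u_k}2\ge0.4\,g_k\quad\text{on }V_k,$$
and symmetrically for every $u\in\mathcal U$. The function $f_k$ given by c) for this pair therefore satisfies
$$u+g_k/5\le f_k\le\ell-g_k/5\quad\text{on }V_k\text{ for all }u,\ell.\tag{10}$$
On $W_{k+1}$, both $f_k$ and $f_{k+1}$ lie between $u_k$ and $\ell_k$. Hence $\|f_{k+1}-f_k\|_{k+1}\le1.2g_k$.

Round $g_k$ down to a power of two, $\gamma_k$. Since $\gamma_{k+1}/\gamma_k\in\{\frac12,1,2\}$, the sequence $(\gamma_k)$ is described by $O(T+\log Q)$ bits. We next describe functions $\hat f_k\in X$ with $\|\hat f_k-f_k\|_k\le\gamma_k/5$. We use the volume bound: any subset of a ball of radius $\varrho$ in $\mathbb R^q$ contains an $r$-net of itself with at most $(1+2\varrho/r)^q$ points.

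The set $\{J_1f:f\in X,\ \|f\|_1\le Q\}$ contains $J_1f_1$ and has diameter at most $2AQ$. Fix a $\gamma_1/(5A)$-net in it, with one preimage in $X$ for each point. By (9), one of these preimages serves as $\hat f_1$. Naming it takes $O(\log Q)$ bits.

Once $\hat f_k$ is known, (9) gives
$$\|f_{k+1}-\hat f_k\|_{k+1}\le1.2g_k+Ag_k/5\le4A\gamma_{k+1}.$$
Consider all $f\in X$ within this distance of $\hat f_k$. Their images under $J_{k+1}$ form a set that is determined by the bits already sent and lies in a ball of radius $4A^2\gamma_{k+1}$. It has a $\gamma_{k+1}/(5A)$-net of at most $(1+40A^3)^q$ points. Thus $\hat f_{k+1}$ costs $O(1)$ further bits.

At each point of $W$, let $\mu=\hat f_k$ for the first $W_k$ containing that point. The claim follows from (10). $\square$

We apply Lem. 2 along the edges of $\mathcal D^\varepsilon$. As in [2], put $\nu_i=e^{-j\theta_i}s-\sigma_i$, so that $\{\operatorname{Re}\nu_i>0\}\subset\Omega$. Define the segments
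$$\Gamma_i=\{s:\ \operatorname{Re}\nu_i=\varepsilon,\ \operatorname{Im}s\ge0,\ |s|\le3nR\}.$$
The *cost* of a segment $\Sigma\subset\Omega$ is the binary logarithm of the length of the shortest list of sets of admissible devices such that:

* **(T1)** Any $G,G'$ in the same set satisfy $|\psi_G-\psi_{G'}|\le\pi$ on $\Sigma$.
* **(T2)** Every $\mathcal D$-compatible fleet in $\mathcal G_n$ is contained in one of the sets.

For $G,G'$ in a compatible fleet, the *phase margin*
$$H=\pi+\psi_{G'}-\psi_G$$
is positive and harmonic on $\Omega$, and equals $\pi$ on $(a,\infty)$. For points $s,s_*$ with coordinates $\nu,\nu_*$ in the half-plane $\operatorname{Re}\nu_i>0$, Harnack's inequality [14] yields
$$H(s)\ge H(s_*)\,\frac{\operatorname{Re}\nu\,\operatorname{Re}\nu_*}{|\nu+\bar\nu_*|^2},\qquad|\nabla H(s)|\le\frac{2H(s)}{\operatorname{Re}\nu}.\tag{11}$$
For a fixed $s_*$, Harnack's inequality on the connected set $\Omega$ gives $H(s_*)\ge c$. Hence, uniformly in $G$ and $G'$,
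$$H\ge c\operatorname{Re}\nu_i\quad\text{on each fixed bounded part of }\{\operatorname{Re}\nu_i>0\}.\tag{12}$$

**Lemma 3.** For every fixed $n$, a segment $\Sigma\subset\Gamma_i$ of length $L$ has cost $O(L/\varepsilon+\log(1/\varepsilon))$.

*Proof:* Cover $\Sigma$ by $T=O(1+L/\varepsilon)$ closed discs $W_k$ of radius $\varepsilon/100$, whose consecutive centers $s_k\in\Sigma$ are at most $\varepsilon/100$ apart. For a nonempty compatible fleet $\mathcal F$, take $\mathcal U=\{\psi_G-\pi:G\in\mathcal F\}$ and $\mathcal L=\{\psi_G:G\in\mathcal F\}$. Let $X$ consist of all functions $(\psi_G+\psi_{G'}-\pi)/2$ with admissible $G,G'\in\mathcal G_n$.

Condition a) holds with $Q=C/\varepsilon$ by (12). Harnack's inequality in the disc $|s-s_k|<\varepsilon$ gives b), since $(51/49)^2<1.1$. Condition c) holds by the choice of $X$.

To verify (9), put $w=(s-s_k)/\varepsilon$. Let $J_kf$ collect all partial derivatives of $f$ of order $0$ to $8n$ in $(\operatorname{Re}w,\operatorname{Im}w)$ at $w=0$. Interior estimates for harmonic functions give $|J_kf-J_k\tilde f|\le C\|f-\tilde f\|_k$.

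For the converse, write $f-\tilde f=\operatorname{Im}\Phi(w)$. The derivative $\Phi'$ is a sum of fewer than $8n$ terms $c_l/(w-w_l)$ with $|w_l|\ge1$. Thus $\Phi'=P_1/P_2$, where $P_2=\prod_l(1-w/w_l)$ and $\deg P_1<8n$. The coefficients of $P_2$ are bounded. Hence those of $P_1=P_2\Phi'$ are bounded by a constant times the largest of the first $8n$ Taylor coefficients of $\Phi'$, and so by $C|J_kf-J_k\tilde f|$. Since $|P_2|\ge2^{-8n}$ for $|w|\le1/2$,
$$\sup_{|w|\le1/2}|f-\tilde f|\le C\,|J_kf-J_k\tilde f|.$$
This disc contains $W_k$ and $W_{k+1}$, so (9) holds.

For each mask $\mu$ of Lem. 2, take the set of admissible $G$ with $\psi_G-\pi\le\mu\le\psi_G$ on $\Sigma$. These sets satisfy (T1) and (T2). $\square$

The phase of a second-order device can also change by a constant over a distance $\varepsilon$, so smoothness alone does not improve Lem. 3. The improvement comes from the fact that a nearby pole forces a large phase margin.

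For each admissible $G\in\mathcal G_2$, select an *upper pole*, i.e., one with $\operatorname{Im}p\ge0$. The other pole and the zero, if present, lie in the closed lower half-plane.

**Lemma 4.** Let $G,G'$ belong to a $\mathcal D$-compatible fleet in $\mathcal G_2$, and let $p$ be the upper pole of either device. If $\operatorname{Re}\nu_i=\varepsilon$, $|s|\le9R$, and $y=\operatorname{Im}s\ge\varepsilon$, then
$$H(s)\ge\frac{c\,\varepsilon}{\min\{|s-p|,\,y\}}.$$

*Proof:* We first show that
$$H(s)\ge c\,\varepsilon/y.\tag{13}$$
If $\theta_i=\pi/2$, then $y\ge\sigma_i>0$, and (12) suffices. Otherwise, apply (11) with the real point $s_*=\operatorname{Re}s+2y/\cos\theta_i$. It satisfies $y\le\operatorname{Re}\nu_*\le3y$, $|s-s_*|\le Cy$, and $H(s_*)=\pi$, which gives (13).

It remains to treat $\varrho=|s-p|<y/2$. Note that $\varrho\ge\varepsilon$. The region contains a triangle with vertices $a$, $a-10R$, and $a-10R+jy_0$ for some $y_0>0$. Since $s$ lies outside it and $|s|\le9R$, we have $\operatorname{Arg}(s-a)\le\pi-c_1$ for a constant $c_1\in(0,\pi)$. Put $c_0=c_1/8$, and let $p'$ be the upper pole of the other device.

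Suppose that $|p-p'|\ge c_0\varrho$. The at most four remaining poles and zeros are at distance at least $y$ from $s$. Thus
$$|\nabla H(s)|\ge\Big|\frac1{s-p}-\frac1{s-p'}\Big|-\frac4y\ge\frac{c_0}{(1+c_0)\varrho}-\frac4y .$$
By (11) and (13), this implies $1/\varrho\le CH(s)/\varepsilon$.

Suppose instead that $|p-p'|<c_0\varrho$. Then $p$ and $p'$ are both nonreal, so each device has a conjugate pole pair and one real zero. By (4), the poles contribute at most $4c_0$ to $|\psi_G-\psi_{G'}|$. For both zeros, $\operatorname{Arg}(s-z)\in(0,\pi-c_1]$, since $z\le a$. Hence $H(s)\ge c_1-4c_0=c_1/2\ge c\,\varepsilon/\varrho$. $\square$

**Lemma 5.** Let $n=2$, $s_0\in\Gamma_i$, and $h=\frac14\operatorname{Im}s_0\ge\varepsilon$. The segment traced by $s(\omega)=s_0+je^{j\theta_i}h\omega$, $0\le\omega\le1$, has cost $O(\sqrt{h/\varepsilon})$.

*Proof:* Put $\delta=\varepsilon/h\le1$. Dots denote derivatives of functions of one real variable. For $\omega\in[-1,2]$, we have $3h\le\operatorname{Im}s(\omega)\le6h$ and $|s(\omega)|\le9R$.

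(i) *Inverting the phase curves.* For an admissible $G$ with upper pole $p$, write $s(\omega)-p=he^{j\theta_i}(\beta+j(\omega-\omega_p))$, where $\beta\ge\delta$. Define
$$\rho=|s(\omega)-p|/h,\qquad P=\beta/\rho^2,\qquad r=\min\{\rho,1\}.$$
The derivative of $\operatorname{Arg}(s(\omega)-p)$ is $P$, and $|\dot P|\le2P/\rho$. The other pole and the zero are at distance at least $3h$. Therefore
$$|\dot\psi_G-P|\le1,\qquad|\ddot\psi_G|\le2P/\rho+1.$$
The definitions also give
$$r^2(1+P)\ge\delta,\qquad r(1+P)\le2.\tag{14}$$
The function $x_G(\omega)=20\omega+\psi_G(s(\omega))$ has its derivative in $[19+P,21+P]$. As $|\psi_G|<\pi$, its inverse $f_G$ is defined on $[-16,36]$ and takes values in $[-1,2]$. At corresponding points,
$$|\ddot f_G|=\frac{|\ddot\psi_G|}{\dot x_G^{\,3}}\le\frac2{r(1+P)}.\tag{15}$$

(ii) *The gap controls the curvature.* For $G,G'$ in a compatible fleet and $x\in[-5,25]$, put
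$$u(x)=f_{G'}(x),\qquad\ell(x)=f_G(x+\pi),\qquad\Delta=\ell-u.$$
Fix $x$, and let $\omega_1=u(x)$ and $\omega_2=\ell(x)$. Since $x_{G'}-x_G+\pi=H$,
$$x_{G'}(\omega_2)-x_{G'}(\omega_1)=H(s(\omega_2)),\qquad x_G(\omega_2)-x_G(\omega_1)=H(s(\omega_1)).\tag{16}$$
In particular, $\Delta>0$. We claim that
$$\Delta(x)\ge\frac{c\,\delta}{r(1+P)},\tag{17}$$
where $\rho,r,P$ refer either to $G'$ at $\omega_1$ or to $G$ at $\omega_2$.

If $\Delta\ge r/2$, the claim follows from (14). Otherwise, $\rho$ changes by a factor of at most two on $[\omega_1,\omega_2]$, and $P$ by a factor of at most four. The left side of the corresponding identity in (16) is then at most $C(1+P)\Delta$. Its right side is at least $c\delta/r$ by Lem. 4. This proves (17).

Combining (14), (15), and (17), we obtain, on $[-5,25]$,
$$\Delta\ge c\,\delta,\qquad|\ddot u|+|\ddot\ell|\le\lambda^2\Delta,\qquad\text{where }\lambda=C\delta^{-1/2}\ge1.\tag{18}$$

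(iii) *The gap varies slowly.* The function $v=\dot\Delta/\Delta$ satisfies $\dot v\le\lambda^2-v^2$. Suppose that $v(x_0)\le-2\lambda$ for some $x_0\in[-4,24]$. To the right of $x_0$, the function $v$ then stays at most $-2\lambda$, and $1/v$ increases at a rate of at least $3/4$. Thus $1/v$ would reach zero within the distance $2/(3\lambda)<1$, which is impossible. Reversing $x$ excludes $v(x_0)\ge2\lambda$. Hence $|v|\le2\lambda$ on $[-4,24]$.

(iv) *Coding.* Divide $[-4,24]$ into $T=O(\lambda)$ equal closed intervals $W_k$ of length at most $1/(50\lambda)$. Let $X$ be the affine functions, and let $J_k$ evaluate at the endpoints of $W_k$. Then (9) holds with $A=3$.

The functions $u$ and $\ell$ of a compatible fleet form a corridor. Condition a) holds with $Q=C/\delta$ by (18). Condition b) follows from (iii), since $e^{2/25}<1.1$. For c), take a tangent to $(u+\ell)/2$ at a point of $V_k$. By (18), its error on $V_k$ is at most $\sup_{V_k}\Delta/2500$.

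Lem. 2 thus provides $2^{O(\delta^{-1/2})}$ masks. For each mask, take the set of admissible $G$ with
$$f_G(x)\le\mu(x)\le f_G(x+\pi),\qquad x\in[-4,24].$$
These sets satisfy (T2). For (T1), let $G,G'$ lie in the same set, let $\omega\in[0,1]$, and put $x=x_{G'}(\omega)\in[-4,24]$. Then $\omega=f_{G'}(x)\le f_G(x+\pi)$, so $x_G(\omega)\le x_{G'}(\omega)+\pi$. This is $\psi_G-\psi_{G'}\le\pi$ at $s(\omega)$. Exchanging $G$ and $G'$ completes the proof. $\square$

### 3.4 Main Results

**Theorem 1.** Let $\mathcal D$ be a region (3) with nonempty interior in the cLHP. There is an $R_0$, depending only on $\mathcal D$, such that the following holds for every fixed $R\ge R_0$, every network $Y$, and all sufficiently small $\varepsilon>0$:

* i) $b_1(\varepsilon)=0$, and also $b_1(0)=0$.
* ii) $c\,\varepsilon^{-1/2}\le b_2(\varepsilon;Y)\le b_2(\varepsilon)\le C\,\varepsilon^{-1/2}$.
* iii) For each fixed $n\ge3$, $\;c\,\varepsilon^{-1}\le b_n(\varepsilon;Y)\le b_n(\varepsilon)\le C\,\varepsilon^{-1}$.

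Here $c$ depends only on $\mathcal D$ and $Y$, and $C$ only on $\mathcal D$, $R$, and $n$.

*Proof:* A first-order device with its pole in $\mathcal D$ has $\psi_G\in(0,\pi)$ for $\operatorname{Im}s>0$. By Lem. 1, all such devices together form a compatible fleet, and it contains every compatible fleet in $\mathcal G_1$. This proves i).

For the lower bounds, choose $R_0$ so that $|s|\le R_0$ contains all poles and zeros used in Props. 1 and 2. By (F1), each of the $2^M$ fleets $\mathcal F_x$ must lie in a listed code. By (F2), a code that is $\varepsilon$-sound on $Y$ cannot contain two of them. Hence $b_n(\varepsilon;Y)\ge M$.

For the upper bounds, cover $\Gamma_1,\dots,\Gamma_m$ by finitely many segments, each with a list satisfying (T1) and (T2). Form a code by choosing one set from each list and intersecting the chosen sets. By (T2), every compatible fleet lies in such a code.

We show that each code is $\varepsilon$-sound. Its members are admissible. For two members, $\psi_G-\psi_{G'}$ is a sum of at most $2n-1$ differences of the form (4). For $|s|\ge3nR$, its modulus is therefore at most $2(2n-1)/(3n-1)<\pi$. On the part of $\partial\mathcal D^\varepsilon$ inside this circle, its modulus is at most $\pi$ by (T1) and symmetry. The maximum principle extends this bound to the connected set $\mathbb C\setminus\mathcal D^\varepsilon$. The bound is strict there, because the function vanishes for large real $s$. Lem. 1 for $\mathcal D^\varepsilon$ now gives soundness.

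Thus $b_n(\varepsilon)$ is at most the total cost of the segments, rounded up. Applying Lem. 3 to each $\Gamma_i$ proves iii).

For $n=2$, first let $\theta_i<\pi/2$. The part of $\Gamma_i$ with $\operatorname{Im}s\le4\varepsilon$ has length $O(\varepsilon)$, and costs $O(\log(1/\varepsilon))$ by Lem. 3. Cover the rest, from its lowest point upward, by consecutive segments as in Lem. 5. Their lengths $h$ grow by the factor $1+\frac14\cos\theta_i$ and are at most $3R/2$. Their costs $O(\sqrt{h/\varepsilon})$ thus sum to $O(\varepsilon^{-1/2})$. If $\theta_i=\pi/2$, then $h=(\sigma_i+\varepsilon)/4$ with $\sigma_i>0$, and $O(1)$ such segments cover $\Gamma_i$. This proves ii). $\square$

**Remark 2.** *(Strength and limits of the bounds)*

(i) *Short codes reject many devices.* A code that is $\varepsilon$-sound on $Y$ contains at most one device of each conflicting pair. By Hoeffding's inequality, it admits two thirds or more of a uniformly random $\mathcal F_x$ with probability at most $e^{-M/18}$. Hence, if $b\le M/13$, there is a compatible fleet of which every listed code rejects more than one third.

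(ii) *Selecting the code.* The upper bounds show that a short code exists for each compatible fleet, whatever the number of its members and the size of the network. They do not provide a procedure by which an operator without information on the fleet could find it.

Practical codes carry real parameters, such as indices or multiplier coefficients. Unlimited precision does not remove the obstruction. We use the following bound [15,16]: $M\ge d$ real polynomials of degree at most $g$ in $d$ variables have at most $(8egM/d)^d$ sign vectors in $\{-,0,+\}^M$.

**Corollary 1.** Let $\mathcal D$ and $R$ be as in Th. 1.

* i) Let $\mathcal K_\xi\subset\mathcal G_2$, $\xi\in\mathbb R^d$, be codes such that $G\in\mathcal K_\xi$ is a semialgebraic condition jointly in $\xi$ and the coefficients of $G$. For every network $Y$, there are an $\varepsilon>0$ and a finite $\mathcal D$-compatible fleet in $\mathcal G_2$ that lies in no $\mathcal K_\xi$ that is $\varepsilon$-sound on $Y$.
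* ii) Suppose that every $\mathcal D$-compatible fleet in $\mathcal G_n$ admits complex rational multipliers $Z_1,\dots,Z_m$ of degree at most $q$ such that, for every member $G$ and every $i$, the function $Z_iG$ is analytic and has positive real part on $\operatorname{Re}\nu_i>\varepsilon$. Then, for small $\varepsilon$, we have $q\ge c\,\varepsilon^{-1/2}$ if $n=2$, and $q\ge c\,\varepsilon^{-1}$ if $n\ge3$.

*Proof:* i) Take the conflict system of Prop. 1. A sound code that contains $\mathcal F_x$ contains $G_k^1$ exactly when $x_k=1$. If the claim failed, all $2^M$ membership patterns of $G_1^1,\dots,G_M^1$ would thus occur as $\xi$ varies. These patterns are determined by the signs of $O(M)$ polynomials in $\xi$ of bounded degree, so there are only $O(M^d)$ of them. This is a contradiction for small $\varepsilon$.

ii) Take the conflict system of Prop. 1 or 2 for any fixed network. The devices $G_k^0$ and $G_k^1$ are admissible, but the pair is not $\mathcal D^\varepsilon$-compatible. By Lem. 1 and connectedness, $G_k^0/G_k^1$ is negative at some $s_k\notin\mathcal D^\varepsilon$. We may assume $\operatorname{Im}s_k\ge0$, so that $\operatorname{Re}\nu_i>\varepsilon$ at $s_k$ for some $i=i(k)$.

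For the multipliers of $\mathcal F_x$, the number $\operatorname{Re}(Z_iG_k^0)(s_k)$ is then positive if $x_k=0$ and negative if $x_k=1$. Write $Z_i=P_i/Q_i$ in lowest terms. The number has the sign of $\operatorname{Re}\big(P_i(s_k)\overline{Q_i(s_k)}G_k^0(s_k)\big)$. This is a quadratic polynomial in the $d=4m(q+1)$ real coefficients of the multipliers. Hence $M<d$ or $2^M\le(16eM/d)^d$. In both cases, $M<9d$. $\square$

The angle compensation of [2] is the choice $Z_i=e^{j\theta_i}$. By the Tarski–Seidenberg theorem, part i) covers positivity indices, rational IQCs of fixed order, and fixed-size linear matrix inequalities whose entries are rational in the data. It also covers piecewise-polynomial multipliers with a bounded degree and number of pieces.

## 4 Application to DC Microgrids

The conflicting second-order devices can be realized by standard converters. In [2, Table 1], a buck converter with port capacitance $C_{\mathrm p}$, voltage-loop gains $(k_{\mathrm P},k_{\mathrm I})$, and droop coefficient $R^{\mathrm d}$ is modeled by
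$$G(s)=\frac{(1+R^{\mathrm d}k_{\mathrm P})s+R^{\mathrm d}k_{\mathrm I}}{C_{\mathrm p}s^2+k_{\mathrm P}s+k_{\mathrm I}}.\tag{19}$$

**Corollary 2.** Fix $\mathcal D$ as in Th. 1 and $C_{\mathrm p}>0$. There is a design $(k_{\mathrm P},k_{\mathrm I},R^{\mathrm d})$ with $k_{\mathrm P}\ge0$ and $k_{\mathrm I},R^{\mathrm d}>0$ such that the lower bound of Th. 1 ii) and the second-order conclusions of Cor. 1 remain valid when the fleets are restricted to converters (19) from any fixed neighborhood of this design. The constants then depend on the neighborhood.

*Proof:* For $p=p(t)$ and $z=z_0+u<0$, set
$$k_{\mathrm P}=-2C_{\mathrm p}\operatorname{Re}p,\qquad k_{\mathrm I}=C_{\mathrm p}|p|^2,\qquad R^{\mathrm d}=\frac{|z|}{k_{\mathrm I}-|z|k_{\mathrm P}}.\tag{20}$$
The last denominator is positive by (6). With these values, (19) equals (8) with the continuous gain $\kappa=(1+R^{\mathrm d}k_{\mathrm P})/C_{\mathrm p}$. For small $\eta$, all these designs lie in the given neighborhood of the design at $t=u=0$. Prop. 1 applies. $\square$

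**Remark 3.** *(Fixed devices)* The DCMGs of [2] also contain first-order photovoltaic units and constant power loads. For a first-order device, the test of [2] with index zero holds exactly when the pole lies in $\mathcal D$, so it realizes Th. 1 i). Our lower bounds need no such devices. They apply to any code format whose scope includes one network consisting of converters only. Our upper bounds concern compatible fleets, and so do not cover nodes that are unstable in isolation, such as a bare constant power load.

## 5 Case Study

Consider the region used in [2], with decay rate $11~\mathrm{s^{-1}}$, sector half-angle $5\pi/12$, and frequency limit $24\pi\approx75.4~\mathrm{rad/s}$. Here $a=-11$ and $\theta=\pi/2$. The choice
$$p_0=-80+j24\pi,\qquad z_0=-23$$
satisfies (6). With the capacitance $C_{\mathrm p}=4~\mathrm{mF}$ of [2], (20) gives
$$k_{\mathrm P}=0.64,\qquad k_{\mathrm I}\approx48.3,\qquad R^{\mathrm d}\approx0.68~\Omega .$$
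The buck converters of [2] have $R^{\mathrm d}=0.7~\Omega$, default gains $(0.01,70)$, and tuned gains $(1.2,29)$. The above design lies roughly midway between these two tunings.

By step (i) of Prop. 1 and Lem. 1, every network of copies of this converter meets all three specifications. However, $G$ is real on the circle $|s-z_0|=|p_0-z_0|\approx94.5$, apart from its poles. Hence $jG$ cannot have positive real part on any half-plane $\operatorname{Im}s>\gamma$ with $\gamma<|p_0-z_0|$. The grid code of [2] therefore loses at least $19~\mathrm{rad/s}$ on this design.

Th. 1 shows that a code of $O(\varepsilon^{-1/2})$ bits reduces the loss to $\varepsilon$, for this design and for every other compatible fleet in $\mathcal G_2$. Cor. 2 shows that this order of length is necessary even if the three controller settings vary by only one percent around the above values.

## 6 Conclusion

This paper determines the worst-case trade-off between the length and the conservatism of a common grid code for regional pole placement. The setting is that of scalar devices of relative degree one, with positive high-frequency gain and bounded poles and zeros, on resistive networks. The positive-function certificate is exact for first-order devices. With $b$ bits, the smallest loss is of order $b^{-2}$ for second-order devices and of order $b^{-1}$ for each fixed higher order. No semialgebraic format with finitely many parameters is lossless, even for nearly identical buck converters.

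The dependence of the constant in Th. 1 iii) on the device order remains open. So do the corresponding rates for multi-port devices and dynamic lines, which would be needed for AC grids.
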